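# THE ERROR OF THE SECOND KIND FOR THE RUNNING CORRELOGRAM CRITERION

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A criterion of Kozachenko and Fedoryanich accepts a hypothesis on the correlation function of a stationary Gaussian process if the correlogram stays in a shrinking band for all observation lengths up to $T$. The exponent of its error of the second kind is found for alternatives with a positive tempered spectral density, under a nondegeneracy condition on the band. Suppose that the hypothesis contains a density comparable with the alternative and at finite divergence from it. Then no criterion valid for the whole hypothesis has a better exponent. If lag zero is tested and the two densities have different power tails, the error is superexponentially small, and the exact order of its logarithm is found. For positive rational densities, the correlogram criterion based on a single observation length never has a superexponentially small error.

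*2020 Mathematics Subject Classification.* Primary 60G15, 62M07; Secondary 60F10.

*Key words and phrases.* Correlograms, stationary Gaussian processes, error of the second kind, large deviations.

## 1. Introduction

Kozachenko and Fedoryanich [1] estimated the deviation of the correlogram simultaneously for all lags $\tau\in[a,b]$ and all large observation lengths. They derived a criterion, called here the *running criterion*, and bounded its error of the first kind. They also remarked, without an estimate, that using it together with other criteria should substantially reduce the error of the second kind. A criterion based on a single observation length is studied, for example, by Kozachenko and Troshki [2].

The closest earlier results concern large deviations. Donsker and Varadhan [3] treated empirical processes of Gaussian sequences, and Bryc and Dembo [4] treated $T^{-1}\int_0^T\xi^2(t)\,dt$. Bercu, Gamboa, and Rouault [5] and Bercu, Bony, and Bruneau [6] studied Toeplitz quadratic forms in discrete time. Functional versions are due to Gamboa, Rouault, and Zani [7] and Zani [8]. It is known from [5] and from Zamparo and Semeraro [9] that the ends of a sample can change a rate function. These results deal with fixed sets and probabilities of order $e^{-cT}$. The running criterion involves a shrinking band and a continuum of lags, and its error can have a different order.

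In this paper we determine how small that error is for alternatives with a tempered spectral density (Definition 2.1), assuming that the band is nondegenerate (condition (Y) in Section 3). Theorem 3.1 expresses the error through a minimum entropy problem. Theorem 3.2 gives a matching lower bound for all criteria, provided that the hypothesis contains a density comparable with the alternative and at finite divergence from it. Theorem 3.3 covers densities with different power tails when $a=0$. Theorem 4.1 is a lower bound for criteria that use one observation length, in the case of a rational alternative and a smooth hypothetical correlation function.

For example, take $a=0$ and two Ornstein–Uhlenbeck processes with different diffusion coefficients. With the weight $T^{1/2}/\ln^\beta T$ of [1], the logarithm of the error of the running criterion has exact order $-T^{3/2}/\ln^\beta T$. With a single observation length, the error is at least $e^{-CT}$.

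## 2. Estimates for the probabilities of rare events for stationary Gaussian processes

A spectral density is an even, nonnegative, integrable function $g$ on $\mathbb R$. Put $\rho_g(\tau)=\int e^{i\lambda\tau}g(\lambda)\,d\lambda$, and define $\rho_\nu$ similarly for a finite even measure $\nu$. Let $\mathsf P_g$ be the law in $L^2_{\rm loc}(\mathbb R)$ of the real centered stationary Gaussian process $\xi$ with spectral density $g$. We write $\hat u(\lambda)=\int e^{-i\lambda t}u(t)\,dt$.

Fix $0\le a<b$. The uniform norms on $[a,b]$ and $[0,b]$ are denoted by $\|\cdot\|$ and $\|\cdot\|_0$. Put
$$S_ty(\tau)=\int_0^t y(s)y(s+\tau)\,ds,$$
so that $t^{-1}S_t\xi$ is the correlogram. The constants $C$ may change from line to line. They do not depend on $T$ or on the parameter $L$ introduced below.

**Definition 2.1.** A spectral density $f$ is called *tempered* if $f>0$ and, for some $C,N$ and all $\lambda,s$,
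$$f(\lambda+s)\le(1+C|s|)^Nf(\lambda),\qquad f(\lambda)\le \frac{C}{1+|\lambda|}. \tag{1}$$

All strictly positive rational densities are tempered. So are the densities $c(\theta^2+\lambda^2)^{-p/2}$ with $c,\theta>0$ and $p>1$.

Throughout the paper $f$ is a fixed tempered density. The Cameron–Martin space $\mathcal H$ of $\mathsf P_f$ consists of the real functions $h\in L^2(\mathbb R)$ with
$$|h|_f^2=\frac1{4\pi^2}\int\frac{|\hat h|^2}{f}\,d\lambda<\infty.$$
It contains $C_c^\infty(\mathbb R)$, since $1/f$ has polynomial growth. We use the following standard facts about Gaussian measures [10]: the series expansion in an orthonormal basis of $\mathcal H$, the Cameron–Martin formula, and the equivalence of all moments of polynomials of degree at most two.

The relative entropy rate, or Itakura–Saito divergence, is
$$K(g)=\frac1{4\pi}\int\Psi(g/f)\,d\lambda,\qquad \Psi(r)=r-1-\ln r .$$
Since $|r-1|\le C(\Psi(r)^{1/2}+\Psi(r))$ and $f\in L^2\cap L^\infty$,
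$$\|g-f\|_1\le C\big(K(g)^{1/2}+K(g)\big). \tag{2}$$

Fix an even function $\varphi\ge0$ in $C_c^\infty(-1,1)$ with integral one, and put $\varphi_L(t)=L^{-1}\varphi(t/L)$. For $L\ge1$, an *$L$-window* is a function $k=\mathbf 1_J*\varphi_L$, where $J$ is a bounded interval of length at least $4L$. Put
$$F_k=\frac{F*|\hat k|^2}{2\pi\|k\|_2^2}.$$

**Lemma 2.1.** *For every $L$-window $k$, every $h\in\mathcal H$, and $F=f$ or $F=1/f$,*
$$|F_k/F-1|\le C/L,\qquad |kh|_f\le(1+C/L)|h|_f .$$

*Proof.* Let $\omega(s)=(1+C|s|)^N-1$ with the constants in (1). Each of the functions $F=f,\ 1/f,\ f^{-1/2}$ satisfies $|F(\lambda+s)/F(\lambda)-1|\le\omega(s)$. Since $|\hat k(s)|\le2|\hat\varphi(Ls)|/|s|$, we have $\int\omega|\hat k|\le C/L$. The first inequality follows because $|\hat k|\le|J|\le2\|k\|_2^2$.

Put $H=f^{-1/2}\hat h$. The function $f^{-1/2}\widehat{kh}$ differs from $(2\pi)^{-1}\hat k*H$ by at most $(\omega|\hat k|)*|H|$. The $L^2$ norm of $(2\pi)^{-1}\hat k*H$ is at most $\|H\|_2$, since $0\le k\le1$. Young's inequality completes the proof. $\square$

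The next two lemmas use Jensen's inequality for traces in the manner of Berezin's inequality.

**Lemma 2.2.** *Let $\mathsf P_f(B)>0$, and let $k$ be an $L$-window with $L$ sufficiently large. Put*
$$g_B(\lambda)=\frac{\mathsf E_f\big[\,|\widehat{k\xi}(\lambda)|^2\mid B\,\big]}{2\pi\|k\|_2^2},\qquad g=\frac{f}{f_k}\,g_B .$$
*Then $\|k\|_2^2K(g)\le-(1+C/L)\ln\mathsf P_f(B)$.*

*Proof.* Put
$$Vh=\frac{\widehat{kh}}{(2\pi\|k\|_2^2f_k)^{1/2}},\qquad d\mu=\frac{\|k\|_2^2}{2\pi\theta}\,d\lambda .$$
By Lemma 2.1 we can choose $\theta=1+C/L$ so that $\int|Vh|^2d\mu\le|h|_f^2$ on $\mathcal H$. Every orthonormal basis $(e_j)$ of $\mathcal H$ satisfies
$$\sum_j|Ve_j(\lambda)|^2=\mathsf E_f|V\xi(\lambda)|^2=1 .$$

Let $\phi$ be bounded and compactly supported, with $\sup\phi<1$. The quadratic form $\int\phi|Vh|^2d\mu$ is of trace class. Choose $(e_j)$ that diagonalizes it, with eigenvalues $b_j=\int\phi|Ve_j|^2d\mu$. The measures $|Ve_j|^2d\mu$ have mass at most one, and $-\ln(1-z)$ is convex and vanishes at zero. Hence
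$$\ln\mathsf E_f\exp\Big\{\frac12\int\phi|V\xi|^2d\mu\Big\}=-\frac12\sum_j\ln(1-b_j)\le-\frac12\int\ln(1-\phi)\,d\mu .$$

Put $r=g/f=\mathsf E_f[|V\xi|^2\mid B]\in(0,\infty)$. Jensen's inequality conditional on $B$ shows that the left side is at least $\ln\mathsf P_f(B)+\frac12\int\phi r\,d\mu$. Take $\phi=1-1/r$ on the set $\{|\lambda|\le n,\ 1/n\le r\le n\}$ and $\phi=0$ elsewhere. Letting $n\to\infty$ gives $\frac12\int\Psi(r)\,d\mu\le-\ln\mathsf P_f(B)$, as required. $\square$

**Lemma 2.3.** *Let $T\ge1$, $g\le Mf$, $K(g)<\infty$, and $h\in\mathcal H$. Suppose that $B$ depends only on the path on $[0,T+b]$ and that $\mathsf P_g(\xi+h\in B)\ge\kappa>0$. Then*
$$-\ln\mathsf P_f(B)\le\Lambda+C_{M,\kappa}(1+\Lambda^{1/2}),\qquad \Lambda=(T+C\sqrt T)K(g)+\tfrac12|h|_f^2 .$$

*Proof.* Let $u\in L^2[0,T+b]$ be complex valued and let $L=\sqrt T$. The function with Fourier transform $\hat u(\cdot)\hat\varphi(L(\cdot-\lambda))$ is supported in an interval of length $T+b+2L$. Moreover $|\hat\varphi(Ls)|^2(1+\omega(s))\le1+C/L$. The Cauchy–Schwarz inequality, Plancherel's theorem, and (1) give
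$$f(\lambda)|\hat u(\lambda)|^2\le\frac{T+C\sqrt T}{2\pi}\int|\hat u|^2f. \tag{3}$$

In a finite-dimensional subspace of the real space $L^2[0,T+b]$, choose a basis $(u_j)$ that is orthonormal for $\int|\hat u|^2f$ and orthogonal for $\int|\hat u|^2g$. Put
$$r_j=\int|\hat u_j|^2g\in(0,M],\qquad m_j=\int u_jh .$$
Then $\sum m_j^2\le|h|_f^2$. Inequality (3) for $u=\sum_j\overline{\hat u_j(\lambda)}u_j$ gives $f\sum|\hat u_j|^2\le(T+C\sqrt T)/(2\pi)$. By Jensen's inequality,
$$\tfrac12\sum_j\Psi(r_j)\le(T+C\sqrt T)K(g).$$

Let $\mathsf Q$ be the law of $\xi+h$ under $\mathsf P_g$. Consider the logarithm of the likelihood ratio of $\mathsf Q$ to $\mathsf P_f$ for the observations $\int u_j\xi$. Under $\mathsf Q$ its mean and variance are
$$\tfrac12\sum_j\big(\Psi(r_j)+m_j^2\big)\le\Lambda,\qquad \sum_j\big(\tfrac12(r_j-1)^2+r_jm_j^2\big)\le C_M\Lambda .$$
By Chebyshev's inequality, every event $B'$ determined by these observations satisfies
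$$\mathsf Q(B')\le\kappa/2+\exp\big\{\Lambda+(2C_M\Lambda/\kappa)^{1/2}\big\}\,\mathsf P_f(B').$$
As the subspace varies, such events approximate $B$ in the measure $\mathsf Q+\mathsf P_f$. Thus the inequality also holds for $B$. $\square$

We next construct a deterministic path with a prescribed correlogram. The accuracy depends on the spectral measure only through its mass.

**Lemma 2.4.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $\nu$ be a finite even measure and let $t_0\ge C_\eta$ be a perfect square. There is a real function $h\in L^2_{\rm loc}$ that vanishes on $(-\infty,t_0]$ and satisfies*
$$\|S_th-(t-t_0)\rho_\nu\|_0\le C_\eta\,\nu(\mathbb R)\sqrt t,\qquad t\ge t_0. \tag{4}$$
*If $\int f^{-1}d\nu<\infty$, then for every $T\ge t_0$ the function $h$ agrees on $[0,T+b]$ with some $h_T\in\mathcal H$ such that*
$$\tfrac12|h_T|_f^2\le(1+\eta)\frac{T}{4\pi}\int\frac{d\nu}{f}. \tag{5}$$

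*Proof.* Put $\delta=\eta/7$ and $m=\nu(\mathbb R)$, and fix a large $L=L(\eta)$. For $n\ge\sqrt{t_0}$ let $J_n=[n^2,(n+1)^2]$, $\ell_n=2n+1$, and $\lambda_{nj}=2\pi j/\ell_n$. Define
$$m_{nj}=\nu\{\lambda_{n,j-1}\le|\lambda|<\lambda_{nj}\},\qquad y_n(t)=\sum_{j\ge1}\sqrt{2m_{nj}}\cos(\lambda_{nj}t+\theta_{nj}).$$
For every choice of the phases $\theta_{nj}$ and all $\tau\in[0,b]$, orthogonality gives
$$\Big|\int_{J_n}y_n(t)y_n(t+\tau)\,dt-\ell_n\rho_\nu(\tau)\Big|=\ell_n\Big|\sum_jm_{nj}\cos\lambda_{nj}\tau-\rho_\nu(\tau)\Big|\le2\pi bm. \tag{6}$$

Let $k_n$ be the $L$-window of the interval $[n^2+L,(n+1)^2-L]$, and put $h_n=k_ny_n$. Take the phases independent and uniform. If $L$ is large, Lemma 2.1 and (1) give
$$\mathsf E|h_n|_f^2=\frac{\|k_n\|_2^2}{2\pi}\sum_jm_{nj}\,(1/f)_{k_n}(\lambda_{nj})\le(1+\delta)\frac{\ell_n}{2\pi}\int\frac{d\nu}f .$$

Let $W_n$ be the integral of $y_n^2$ over the $(2L+2b)$-neighborhood of the endpoints of $J_n$. Then $\mathsf EW_n\le8(L+b)m$. By Markov's inequality, some choice of phases satisfies both
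$$|h_n|_f^2\le(1+\delta)\mathsf E|h_n|_f^2,\qquad W_n\le4\delta^{-1}\mathsf EW_n .$$
If $\int f^{-1}d\nu<\infty$, also choose the signs of the $y_n$ successively so that $h_n$ has a nonpositive scalar product in $\mathcal H$ with the sum of its predecessors.

Put $h=\sum h_n$ and $h_T=\sum_{n^2\le T+b}h_n$. Then $|h_T|_f^2\le\sum_{n^2\le T+b}|h_n|_f^2$. The total length of these blocks is at most $(1+\delta)T$ if $C_\eta$ is large. Since $(1+\delta)^3\le1+\eta$, we obtain (5).

On $J_n$, the products $h(t)h(t+\tau)$ and $y_n(t)y_n(t+\tau)$ differ only within distance $2L+b$ of the endpoints. Their integrals therefore differ by at most $C(W_n+W_{n+1})$. By (6), each complete block contributes $O(m)$ to the left side of (4), and there are at most $\sqrt t$ such blocks. The incomplete block contributes $O(m\sqrt t)$, since $\int_{J_n}h^2\le m\ell_n$. $\square$

**Lemma 2.5.** *Let $g(\lambda)\le M/(1+|\lambda|)$ and $\int g\le M$. For a deterministic $h\in L^2_{\rm loc}$ put*
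$$U_t=S_t(\xi+h)-S_th-t\rho_g .$$

(a) *Suppose that $\int_s^th^2\le M(t-s+\sqrt t)$ for $0\le s\le t$, $t\ge1$. For every $\beta>0$,*
$$\sup_{t\ge t_0}\frac{\|U_t\|_0}{\sqrt t\,\ln^\beta t}\to0\qquad(t_0\to\infty)$$
*in $\mathsf P_g$-probability, uniformly over all such $g$ and $h$.*

(b) *Let $g$ be fixed, and let $h$ depend on $T$ in such a way that $\int_0^{T+b}h^2\le MT$. For every $x>0$,*
$$\liminf_{T\to\infty}\mathsf P_g\big(\|U_T\|_0<x\sqrt T\big)>0 .$$

*Proof.* Let $\zeta_1,\zeta_2$ be jointly stationary centered Gaussian processes with spectral densities $g_1,g_2$. The Isserlis formula and Plancherel's theorem give
$$\operatorname{Var}\int_s^t\zeta_1\zeta_2\le4\pi(t-s)\|g_1\|_2\|g_2\|_2,$$
$$\operatorname{Var}\int u\zeta_1\le\min\big\{2\pi\|g_1\|_\infty\|u\|_2^2,\ \|g_1\|_1\|u\|_1^2\big\}.$$
The density $g_\delta$ of $\xi(\cdot+\delta)-\xi(\cdot)$ satisfies $\|g_\delta\|_\infty\le C\delta$ and $\|g_\delta\|_2\le C\delta^{1/2}$. Apply these bounds to the three terms of
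$$U_t(\tau)=\big(S_t\xi(\tau)-t\rho_g(\tau)\big)+\int_0^th(s)\xi(s+\tau)\,ds+\int_\tau^{t+\tau}h(s)\xi(s-\tau)\,ds .$$
The bound containing $\|u\|_1$ controls the change of the limits in the last integral. With $v_t=t+\int_0^{t+b}h^2$, we obtain
$$\mathsf EU_t(\tau)^2\le Cv_t,\qquad \mathsf E\big(U_t(\tau)-U_t(\tau')\big)^2\le Cv_t|\tau-\tau'|^{1/2}. \tag{7}$$

Under the assumption of (a), the same bounds give, for $s\le t\le T$ and $T\ge1$,
$$\mathsf E\big(U_t(\tau)-U_s(\tau)\big)^2\le C(t-s)+C\min(1,t-s)\sqrt T\le C\sqrt{T(t-s)} .$$
Apply the equivalence of moments and Kolmogorov's continuity theorem to the field $T^{-1/2}U_{Ts}(\tau)$ on $[0,1]\times[0,b]$. They give
$$\mathsf E\sup_{t\le T}\|U_t\|_0^q\le C_qT^{q/2}$$
for every $q\geq1$. Take $q\beta>1$, use Markov's inequality, and sum over $T=2^j$. This proves (a).

In (b), the laws of $T^{-1/2}U_T$ are tight in $C[0,b]$ by (7). A fixed linear combination of their values has the form $\sum_j(b_j(Z_j^2-1)+c_jZ_j)$ with independent standard normal $Z_j$. Its variance is bounded, and $\max|b_j|=O(T^{-1/2})$ because $g$ is bounded. The explicit characteristic function of this sum shows that all its limit laws are centered normal. Hence every limit law in $C[0,b]$ is centered Gaussian. Such a law gives positive mass to every open ball around zero. $\square$

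## 3. Estimates for the error of the second kind of the running criterion

Let $\rho_0$ be a continuous correlation function. The hypothesis is that the correlation function of $\xi$ equals $\rho_0$ on $[a,b]$. Fix $A>1$, $x>0$, and $\beta>0$, and put
$$w(t)=x\sqrt t\,\ln^\beta t,\qquad \varepsilon_T=w(T)/T .$$

**Criterion 3.1** ([1]). The process is observed on $[0,T+b]$. The hypothesis is accepted if the path belongs to
$$R_T=\big\{y:\ \|S_ty-t\rho_0\|<w(t)\ \text{ for all }A\le t\le T\big\}.$$

Particular values of $A,x,\beta$ are prescribed in [1]. We allow any values that satisfy the following condition.

**(Y)** *There is a function $y\in L^2_{\rm loc}$ such that $y\in R_T$ for all $T$ and $\|S_ty-t\rho_0\|_0=o(w(t))$.*

**Remark 3.1.** By Lemma 2.4, condition (Y) holds for every $\rho_0$ if $x$ is large enough. It also holds if $\rho_0$ has a spectral density $f_0\le C/(1+|\lambda|)$ and the error of the first kind under $f_0$ is bounded away from one. Indeed, in that case $\mathsf P_{f_0}(\bigcap_TR_T)>0$, and almost every path in this intersection is suitable by Lemma 2.5(a).

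In this section we assume (Y) and $\|\rho_f-\rho_0\|>0$. Thus $\mathsf P_f(R_T)$ is the error of the second kind. Consider the following problem of Burg's maximum entropy type:
$$I(\varepsilon)=\inf\{K(g):\ \|\rho_g-\rho_0\|\le\varepsilon\},\qquad I_0=\lim_{\varepsilon\downarrow0}I(\varepsilon).$$
The function $I$ is convex and nonincreasing. By (2), $I_0\in(0,\infty]$.

**Lemma 3.1.** *Fix $M$ and $\eta\in(0,1)$. For every sufficiently large $t_0$ there are $\kappa>0$ and a finite set $\Gamma\subset C_c^\infty(0,t_0)$ with the following property. Suppose that $T\ge t_0$, $g\le Mf$, $\nu(\mathbb R)\le M$, and*
$$\|\rho_g+\rho_\nu-\rho_0\|\le(1-\eta)\varepsilon_T .$$
*Suppose also that $h=0$ on $[0,t_0]$ and $\|S_th-(t-t_0)\rho_\nu\|_0\le M\sqrt t$ for $t\ge t_0$. Then $\mathsf P_g(\xi+h+\gamma\in R_T)\ge\kappa$ for some $\gamma\in\Gamma$.*

*Proof.* Put $\sigma=\eta/24$ and $X=\xi+h$. The assumption on $h$ at lag zero allows us to use Lemma 2.5(a). If $t_0$ is large, then with probability at least $3/4$,
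$$\|S_tX-S_{t_0}X-(t-t_0)(\rho_g+\rho_\nu)\|_0\le3\sigma w(t)\quad\text{for all }t\ge t_0. \tag{8}$$
On this event $\int_{t_0}^{t_0+b}X^2\le4\sigma w(t_0)$.

For large $t_0$, the function $z=y$ from (Y) satisfies
$$z\in R_{t_0-b},\qquad \|S_{t_0-b}z-(t_0-b)\rho_0\|<2\sigma w(t_0),\qquad \int_{t_0-b}^{t_0}z^2<3\sigma w(t_0). \tag{9}$$
These conditions define a nonempty open subset of $L^2[0,t_0]$. The laws $\mathsf P_g$ with $g\le Mf$ are uniformly tight in this space, because their covariance operators are dominated by one operator of trace class. Since $C_c^\infty(0,t_0)$ is dense, there is a finite set $\Gamma$, independent of $g$, such that with probability at least $3/4$ one of the functions $\xi+\gamma$, $\gamma\in\Gamma$, satisfies (9).

Consequently there is a $\gamma\in\Gamma$ such that, with probability at least $\kappa=1/(2|\Gamma|)$, inequality (8) holds and $z=X+\gamma$ satisfies (9). Any part of $[t_0-b,t_0]$ then contributes at most
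$$\int_{t_0-b}^{t_0+b}z^2+b\rho_0(0)\le8\sigma w(t_0)$$
to $\|S_tz-t\rho_0\|$. For $t_0-b\le t\le T$ and large $t_0$ we have $w(t_0)\le2w(t)$ and $t\varepsilon_T\le w(t)$. Therefore
$$\|S_tz-t\rho_0\|\le10\sigma w(t_0)+3\sigma w(t)+(1-\eta)t\varepsilon_T<w(t).$$
Thus $z\in R_T$. $\square$

We will split a density into a part dominated by a multiple of $f$ and a remainder. For $\delta>0$ put
$$g^\flat=\min\{g,(1+1/\delta)f\},\qquad d\nu=(g-g^\flat)\,d\lambda .$$
Since $\Psi'(r)\ge1/(1+\delta)$ for $r\ge1+1/\delta$,
$$K(g^\flat)+\frac1{4\pi}\int\frac{d\nu}f\le(1+\delta)K(g). \tag{10}$$

**Theorem 3.1.** *Let $f$ be tempered, let $\|\rho_f-\rho_0\|>0$, and assume* (Y). *Then*
$$\lim_{T\to\infty}-\frac1T\ln\mathsf P_f(R_T)=I_0. \tag{11}$$
*If $a=0$, then for every $\eta\in(0,1)$ and all large $T$,*
$$(1-\eta)\,T\,I\big((1+\eta)\varepsilon_T\big)\le-\ln\mathsf P_f(R_T)\le(1+\eta)\,T\,I\big((1-\eta)\varepsilon_T\big). \tag{12}$$

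*Proof. Upper bound for the error.* We may assume that $\mathsf P_f(R_T)>0$. Apply Lemma 2.2 with $B=R_T$, $L=\sqrt T$, and the $L$-window $k$ of $[2L,T-L]$. Here $\|k\|_2^2\sim T$. With $k_\tau(t)=k(t)k(t+\tau)$, we have
$$\rho_{g_B}(\tau)=\|k\|_2^{-2}\,\mathsf E_f\Big[\int k_\tau(t)\xi(t)\xi(t+\tau)\,dt\ \Big|\ B\Big].$$
The function $k_\tau$ rises from zero to one on $[L,3L]$ and falls back to zero on $[3L,T]$. On the event $B$, integration by parts gives
$$\Big|\int k_\tau(t)\big(\xi(t)\xi(t+\tau)-\rho_0(\tau)\big)\,dt\Big|\le w(3L)+w(T),\qquad a\le\tau\le b .$$
Also $|\int k_\tau-\|k\|_2^2|\le2b$. Hence $\|\rho_{g_B}-\rho_0\|\le(1+o(1))\varepsilon_T$.

If $a=0$, the masses of the densities $g_B$ are therefore bounded. Lemma 2.1 gives $\|g-g_B\|_1=O(1/L)=o(\varepsilon_T)$. Thus $K(g)\ge I((1+\eta)\varepsilon_T)$ for large $T$, and the left inequality in (12) follows from Lemma 2.2.

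If $a>0$, consider a sequence of values of $T$ along which $-T^{-1}\ln\mathsf P_f(R_T)$ is bounded. Along this sequence the masses are bounded by Lemma 2.2 and (2), so the same argument applies. In all cases, the lower limit in (11) is at least $I_0$.

*Lower bound for the error.* It suffices to prove the right inequality in (12) when $a=0$ or $I_0<\infty$. Put $I_T=I((1-\eta)\varepsilon_T)$, which we may assume finite. Choose $g_T$ such that
$$\|\rho_{g_T}-\rho_0\|\le(1-\eta)\varepsilon_T,\qquad K(g_T)\le I_T+1/T .$$
The masses of $g_T$ are bounded. This follows from the constraint at lag zero if $a=0$, and from (2) if $I_0<\infty$.

Split $g_T$ into $g_T^\flat$ and $\nu_T$ with $\delta=\eta/4$. Apply Lemma 2.4 to $\nu_T$, with $\delta$ in place of $\eta$. Its constant does not depend on $t_0$ or $T$. We can therefore fix first $M$ and then $t_0$ so that Lemma 3.1 applies for all large $T$. It gives
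$$\mathsf P_{g_T^\flat}(\xi+h_T+\gamma)\in R_T)\ge\kappa,$$
that is, the shifted path $\xi+h_T+\gamma$ lies in $R_T$ with probability at least $\kappa$, where $\gamma$ belongs to a fixed finite subset of $\mathcal H$. Since $TI_T\to\infty$, inequalities (5) and (10) show that the number $\Lambda$ in Lemma 2.3 satisfies
$$\Lambda\le\big((1+\delta)^2+o(1)\big)TI_T .$$
As $(1+\delta)^2<1+\eta$, Lemma 2.3 completes the proof. $\square$

The hypothesis prescribes the correlation function only on $[a,b]$, so it is composite in general. Let $\mathcal G$ be the set of spectral densities $g$ such that $\rho_g=\rho_0$ on $[a,b]$, $K(g)<\infty$, and $g/f$ is bounded away from zero and infinity.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $\mathcal G\ne\varnothing$. Let $B_T$ be any acceptance regions determined by the path on $[0,T+b]$ such that*
$$\liminf_{T\to\infty}\mathsf P_g(B_T)>0\quad\text{for every }g\in\mathcal G. \tag{13}$$
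*Then*
$$\mathsf P_f(B_T)\ge\exp\{-(I_0+o(1))T\}.$$
*The regions $R_T$ satisfy* (13) *and attain this bound.*

*Proof.* As in the Chernoff–Stein lemma, Lemma 2.3 with $h=0$ gives
$$\limsup_{T\to\infty}-T^{-1}\ln\mathsf P_f(B_T)\le\inf_{\mathcal G}K .$$
Clearly $I_0\le\inf_{\mathcal G}K<\infty$. We prove the opposite inequality.

Fix $\delta\in(0,1)$. Choose $g_n$ with $\|\rho_{g_n}-\rho_0\|\le1/n$ and $K(g_n)\le I_0+1/n$, and split them as in (10). The functions $g_n^\flat/f-1$ are bounded in $L^2$. The measures $\nu_n$ have bounded masses and are tight, because $1/f(\lambda)\ge(1+|\lambda|)/C$. Pass to weak limits along a subsequence. The functional $\int\Psi(r)\,d\lambda$ is convex and, by Fatou's lemma, lower semicontinuous on $1+L^2$. We obtain a density $g_*\le(1+1/\delta)f$ and a measure $\nu$ such that
$$\rho_{g_*}+\rho_\nu=\rho_0\ \text{ on }[a,b],\qquad K(g_*)+\frac1{4\pi}\int\frac{d\nu}f\le(1+\delta)I_0 .$$

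We now smooth $\nu$ without changing these correlations. Put $\pi_L(s)=L\varphi(Ls)$. Take an even $\chi\in C_c^\infty$ equal to one on $[-b,b]$, and define a real even function $e_L$ by
$$\rho_{e_L}=\big(1-\hat\varphi(\cdot/L)\big)\chi .$$
Then $\rho_{\pi_L}+\rho_{e_L}=1$ on $[-b,b]$, and $e_L\to0$ in the Schwartz space as $L\to\infty$. By (1), $(\nu*e_L)/f\to0$ in $L^1\cap L^\infty$. Also $(\nu*\pi_L)/f$ is bounded, and its integral tends to $\int f^{-1}d\nu$.

Fix $g_0\in\mathcal G$ and put
$$g'=g_*+\nu*\pi_L,\qquad g''=g_0+\frac{1-\delta}{\delta}\,\nu*e_L,\qquad g=(1-\delta)g'+\delta g''.$$
Since $\Psi(r+s)\le\Psi(r)+s$ for $s\ge0$, we have $K(g')\le(1+\delta)I_0+o(1)$. Moreover $g''\ge g_0/2$ for large $L$, and $K(g'')\to K(g_0)$. Thus $g\in\mathcal G$ for large $L$, and convexity gives
$$K(g)\le I_0+\delta K(g_0)+o(1).$$
Let $L\to\infty$ and then $\delta\to0$. This proves $\inf_{\mathcal G}K=I_0$.

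Finally, let $g\in\mathcal G$ and apply Lemma 3.1 with $h=0$ and $\nu=0$. The functions in $\Gamma$ belong to the Cameron–Martin space of $\mathsf P_g$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathsf P_g(R_T)\ge\kappa^2\min_{\gamma\in\Gamma}e^{-|\gamma|_g^2}.$$
Hence $R_T$ satisfies (13). It attains the bound by (11). $\square$

**Theorem 3.3.** *Let $a=0$, let $f$ be tempered, and assume* (Y). *Suppose that $\rho_0$ has a spectral density $f_0$ and that, as $|\lambda|\to\infty$,*
$$f(\lambda)\sim c|\lambda|^{-p},\qquad f_0(\lambda)\sim c_0|\lambda|^{-q},$$
*where $p,q>1$, $c,c_0>0$, and $(p,c)\ne(q,c_0)$. Put*
$$s=\min(p,q),\qquad \alpha=\frac{1+p-s}{s-1}.$$
*Then $I(\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$, and*
$$-\ln\mathsf P_f(R_T)\sim T\,I(\varepsilon_T)\asymp\frac{T^{1+\alpha/2}}{(\ln T)^{\alpha\beta}} .$$

*Proof.* For large $n$, put $g=f_0+n^{-s}$ on $[-n,n]$ and $g=f$ elsewhere. Then $\|g-f_0\|_1\le Cn^{1-s}$. We have $\Psi(r)\le r+\ln^+(1/r)$, $1/f\le C(1+|\lambda|)^p$, and $f\le C|\lambda|^{-s}$. Hence
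$$K(g)\le Cn^{1+p-s}+\int_{-n}^n\ln^+\big(C(n/|\lambda|)^s\big)\,d\lambda\le Cn^{1+p-s}.$$
This proves $I(\varepsilon)\le C\varepsilon^{-\alpha}$.

For the opposite bound put $\phi(\lambda)=\lambda^{2m}\hat\varphi(\lambda)^2$, where $m$ is an integer with $2m>p+q$. This nonnegative function is the Fourier transform of an even smooth function supported in $[-2,2]$. If $\|\rho_g-\rho_0\|\le\varepsilon$ and $n\ge2/b$, then
$$\Big|\int\phi(\lambda/n)(g-f_0)\,d\lambda\Big|\le C\varepsilon .$$
By dominated convergence,
$$\int\phi(\lambda/n)f\,d\lambda\sim cn^{1-p}\int\phi|\lambda|^{-p}d\lambda,\qquad \int\phi(\lambda/n)f_0\,d\lambda\sim c_0n^{1-q}\int\phi|\lambda|^{-q}d\lambda .$$
(A fixed bounded interval contributes only $O(n^{-2m})$.) The difference of these integrals has exact order $n^{1-s}$. In particular, $\|\rho_f-\rho_0\|>0$. Take $n$ to be a sufficiently small constant multiple of $\varepsilon^{-1/(s-1)}$. For small $\varepsilon$ and some $c_1>0$ we obtain
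$$\Big|\int\phi(\lambda/n)(g-f)\,d\lambda\Big|\ge c_1n^{1-s}.$$

For $|u|\le1/2$ we have $\Psi(r)\ge ur+\ln(1-u)\ge u(r-1)-u^2$. Apply this with $u(\lambda)=\pm\delta n^p\phi(\lambda/n)f(\lambda)$ and a small fixed $\delta$. Here $|u|\le C\delta$ and $\int u^2\le C\delta^2n$. With the appropriate sign,
$$4\pi K(g)\ge c_1\delta n^{1+p-s}-C\delta^2n\ge\tfrac12c_1\delta n^{1+p-s}.$$
Thus $I(\varepsilon)\asymp\varepsilon^{-\alpha}$.

By convexity, the absolute slope of $I$ on $[3\varepsilon/4,\infty)$ is at most $4I(\varepsilon/2)/\varepsilon\le CI(\varepsilon)/\varepsilon$. Therefore $I((1\pm\eta)\varepsilon)=(1+O(\eta))I(\varepsilon)$ for $\eta\le1/4$, uniformly for small $\varepsilon$. The assertion now follows from (12). $\square$

## 4. A lower bound for criteria that use a single observation length

The upper bound for the error in Theorem 3.1 uses the constraints at intermediate times. Without them, large values near the two ends of the sample can imitate any correlation function that is smooth on $[0,b]$. Derivatives at the endpoints of this interval are one-sided.

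**Lemma 4.1.** *Let $f$ be strictly positive and rational. Let $\rho_0\in C^\infty[0,b]$ and $\rho_0(0)>0$. There are a spectral density $g\le Mf$ with $K(g)<\infty$ and bounded, exponentially decaying functions $u,v\in\mathcal H$ such that*
$$\rho_0(\tau)=\rho_g(\tau)+\int_0^\infty u(t)u(t+\tau)\,dt+\int_{-\infty}^0v(t)v(t+\tau)\,dt,\qquad 0\le\tau\le b. \tag{14}$$

*Proof.* We have $f\asymp(1+\lambda^2)^{-m}$ for an integer $m\ge1$. Thus $\mathcal H$ is the Sobolev space $H^m(\mathbb R)$. Also $\rho_f\in C^\infty[0,b]$.

*Step 1. Choice of $g$ and $u$.* Put $d=\rho_0(0)/4$. Multiply $f$ by a small positive constant on a long symmetric interval to obtain a density $g_1$ of mass less than $d$. Let $g$ be the sum of $g_1$ and the uniform density of mass $d$ on $\{n\le|\lambda|\le n+1\}$. Then $g/f$ is bounded, $K(g)<\infty$, and $\rho_g-\rho_f$ is entire.

Put $u(t)=\sqrt{2d\theta}\,e^{-\theta t}$ for $t\ge0$, and extend it smoothly so that it vanishes for $t\le-1$. The first integral in (14) equals $de^{-\theta\tau}$. The remaining function
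$$D(\tau)=\rho_0(\tau)-\rho_g(\tau)-de^{-\theta\tau}$$
is smooth on $[0,b]$, and $D(0)>0$. The value $D'(0)$ does not depend on $n$ and is positive for large $\theta$. After fixing such a $\theta$, take $n$ so large that $D''(0)>0$.

*Step 2. Matching the derivatives at zero.* We seek a polynomial $P$, positive on $[0,1]$, such that the function
$$G(\tau)=\int_\tau^\infty(t-\tau)e^{-t}P(e^{-t})\,dt$$
satisfies $G^{(j)}(0)=(-1)^jD^{(j)}(0)$ for $0\le j\le m+1$. The conditions with $j\ge2$ prescribe $P(1)=D''(0)>0$ and the derivatives of $P$ at $1$ up to order $m-1$. The other two conditions are
$$\int_0^1P(r)\,dr=D'(0),\qquad \int_0^1P(r)\ln(1/r)\,dr=D(0).$$

All of them can be met by a positive smooth function. Start with one that has the required derivatives at $1$ and for which both integrals are too small. Then add a nonnegative smooth function supported in $(0,1)$ that supplies the two deficits. This is possible because $\ln(1/r)$ takes every positive value. The conditions define a closed affine subspace of finite codimension in $C^m[0,1]$, and the polynomials in it are dense. Hence $P$ exists.

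The function $G$ is a finite sum $\sum_{j=1}^{\ell}a_je^{-j\tau}$. It is convex and decreases to zero on $[0,\infty)$. By Pólya's criterion, the Fourier transform of $G(|\tau|)$ is nonnegative. Factorizing its numerator, which is an even nonnegative polynomial, gives
$$\sum_{j=1}^\ell\frac{2ja_j}{j^2+\lambda^2}=\Big|\frac{Q(i\lambda)}{\prod_{j=1}^\ell(j+i\lambda)}\Big|^2=\Big|\sum_{j=1}^\ell\frac{z_j}{j+i\lambda}\Big|^2 .$$
Here $Q$ is a real polynomial of degree less than $\ell$, and the $z_j$ are real. Put $z(t)=\sum_jz_je^{-jt}$ for all real $t$. Then
$$G(\tau)=\int_0^\infty z(t)z(t+\tau)\,dt$$
for $\tau\ge0$. Both sides are exponential sums in $\tau$, so the identity holds for all real $\tau$. Moreover $z(0)^2=-2G'(0)>0$.

*Step 3. Exact correction.* The function $\Delta(\tau)=D(\tau)-G(-\tau)$ is smooth on $[0,b]$ and is $O(\tau^{m+2})$. Since $z(0)\ne0$, the Volterra equation
$$z(0)\psi(\tau)+\int_0^\tau z'(\tau-t)\psi(t)\,dt=\Delta'(\tau)$$
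has a smooth solution on $[0,b]$. Gronwall's inequality gives $\psi(\tau)=O(\tau^{m+1})$. Its extension by zero to the negative half-line is therefore of class $C^m$. Integrating the equation gives $\int_0^\tau z(\tau-t)\psi(t)\,dt=\Delta(\tau)$.

Put $v(t)=z(-t)+\psi(t)$ for $t\le b$, and extend it to a $C^m$ function that vanishes for $t\ge b+1$. Then $v\in\mathcal H$ and
$$\int_{-\infty}^0v(t)v(t+\tau)\,dt=G(-\tau)+\int_0^\tau z(\tau-t)\psi(t)\,dt=D(\tau).\qquad\square$$

**Theorem 4.1.** *Let $f$ be strictly positive and rational. Let $\rho_0\in C^\infty[0,b]$ and $\rho_0(0)>0$; this includes every nonzero correlation function with a rational spectral density. There is a finite constant $C$ such that, for every $x>0$ and all sufficiently large $T$,*
$$\mathsf P_f\Big\{\sup_{0\le\tau\le b}\big|T^{-1}S_T\xi(\tau)-\rho_0(\tau)\big|<\frac{x}{\sqrt T}\Big\}\ge e^{-CT}.$$

*Proof.* Take $g,u,v$ from Lemma 4.1 and put $h(t)=\sqrt T\,(u(t)+v(t-T))$. Then $\|h\|_2^2+|h|_f^2\le CT$. By (14) and the exponential decay of $u$ and $v$,
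$$\|S_Th+T\rho_g-T\rho_0\|_0\to0 .$$
Lemma 2.5(b), with $x/2$ in place of $x$, shows that $\xi+h$ lies in the event of the theorem with $\mathsf P_g$-probability bounded away from zero. By Lemma 2.3, any constant greater than $K(g)+\frac12(|u|_f+|v|_f)^2$ is suitable. $\square$

The same lower bound follows for the $L_p[a,b]$ norm of the deviation, with any threshold of order at least $T^{-1/2}$.

**Example 4.1.** Let $a=0$, assume (Y), and consider the Ornstein–Uhlenbeck densities
$$f(\lambda)=\frac{\sigma^2}{2\pi(\theta^2+\lambda^2)},\qquad f_0(\lambda)=\frac{\sigma_0^2}{2\pi(\theta_0^2+\lambda^2)}$$
with positive parameters.

Suppose that $\sigma=\sigma_0$ and $\theta\ne\theta_0$. Then $1/f-1/f_0$ is constant, so convexity gives $K(g)\ge K(f_0)-C|\rho_g(0)-\rho_0(0)|$. Hence
$$I_0=K(f_0)=\frac{(\theta-\theta_0)^2}{4\theta_0},$$
in agreement with the rate function for lag zero in [4]. This exponent is optimal by Theorem 3.2.

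Suppose that $\sigma\ne\sigma_0$. Theorem 3.3 gives
$$-\ln\mathsf P_f(R_T)\asymp\frac{T^{3/2}}{\ln^\beta T}.$$
If only the constraint at $t=T$ is retained, Theorem 4.1 shows that the error is at least $e^{-CT}$.

## 5. Concluding remarks

Under the assumptions of Theorem 3.2, the exponent of the error of the second kind of the criterion in [1] cannot be improved. Sharper tail estimates that permit a smaller $x$ or a smaller positive $\beta$ leave it unchanged. Combining the criterion with others cannot increase it as long as (13) holds.

Under the assumptions of Theorem 3.3, changing $x$ and $\beta$ affects the logarithm of the error only by a constant and a logarithmic factor. For rational densities, the supremum over observation lengths changes the power of $T$. This makes the concluding remark of [1] quantitative. No optimality among all criteria is claimed in this case; for instance, quadratic variation distinguishes the processes of Example 4.1 without error when $\sigma\ne\sigma_0$. Alternatives whose spectral densities have zeros, poles, or faster than polynomial decay are not covered.
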